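# A Short Proof of the Linear Lower Bound for Randomised Policy Iteration on the Melekopoglou–Condon MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised Policy Iteration (RPI) solves a 2-action Markov Decision Problem (MDP) by repeatedly switching a uniformly random non-empty set of switchable states. Taraviya and Kalyanakrishnan [2019] showed that on the MDP $M_n$ of Melekopoglou and Condon [1994], started from the all-zeros policy, RPI evaluates at least $(n+1)/2$ policies in expectation. We give a short, self-contained proof by counting subsets. For the same algorithm, MDP and initial policy, our proof yields the stronger bound $n+1$.

## 1 Introduction

Policy Iteration (PI) [Howard, 1960] searches for an optimal policy of an MDP by evaluating its current policy and changing actions at states where a change looks profitable. In RPI, which goes back to Mansour and Singh [1999], the states to be changed are drawn at random.

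Our subject is the lower bound of Taraviya and Kalyanakrishnan [2019, Theorem 9, restated as Corollary 17]: starting from $0^n$ on $M_n$, RPI evaluates at least $(n+1)/2$ policies in expectation. We do not treat their upper bounds.

The new proof is easy to summarise. Call a state *settled* if it and all earlier states take their optimal actions. An update on $M_n$ can only settle states that were switchable. If there are $m$ of these, settling the $j$-th requires $j$ correct decisions, which at most $2^{m-j}$ of the $2^m-1$ possible updates make. These counts add up to exactly $2^m-1$. Hence an update settles at most one state on average, and there are $n$ states to settle.

Section 2 defines RPI and $M_n$, and Section 3 discusses earlier work. Section 4 contains the proof, which relies on no outside result about $M_n$ or RPI.

## 2 Policy Iteration

**Values.** For a policy $\pi$, let $V^\pi(x)$ be the expected total reward obtained by following $\pi$ from state $x$. Let $Q^\pi(x,a)$ be the corresponding quantity when the first action is $a \in \{0,1\}$. A state $s$ is *switchable* under $\pi$ if
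$$Q^\pi(s,1-\pi(s)) > Q^\pi(s,\pi(s)).$$

**The algorithm.** RPI evaluates its current policy and stops if no state is switchable. Otherwise it performs an *update*: it draws a non-empty subset of the switchable states uniformly at random, flips the action at each state in the subset, and repeats. A run with $T$ updates evaluates $T+1$ policies.

**The MDP $M_n$.** For $n \ge 1$, there are decision states $1,\dots,n$, chance states $0',1',\dots,n'$, and two terminal states, *good* and *bad*. We also write $0$ for $0'$. The transitions are as follows.

- From a decision state $s$, action $0$ leads to $s-1$ and action $1$ leads to $s'$.
- From $s'$ with $s\ge 2$, the next state is $(s-1)'$ or $s-2$, each with probability $1/2$.
- From $1'$, the next state is *bad* or *good*, each with probability $1/2$.
- From $0'$, the next state is *bad* or $n$, each with probability $1/2$.

Entering *bad* gives reward $-1$, all other rewards are $0$, and there is no discounting. Actions have no effect at chance states, which are therefore never switchable. We write a policy as the bit string $\pi(1)\pi(2)\cdots\pi(n)$.

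Except for those out of $0'$ and $1'$, all transitions move rightwards in the list $n,n',\dots,1,1',0'$. From any non-terminal state, the process thus reaches $0'$ or $1'$ within $2n$ steps, and then enters *bad* with probability $1/2$. Consequently every policy terminates with probability $1$, and $V^\pi(n)<0$.

## 3 Related Work and Contribution

Melekopoglou and Condon [1994] introduced $M_n$ to show that a single-switch variant of PI can take exponential time. The recurrence in Lemma 1 below is theirs, and the parity rule that it gives is Lemma 10 of Taraviya and Kalyanakrishnan [2019]. We derive both afresh for completeness.

The closest work is the proof in Appendix B of Taraviya and Kalyanakrishnan [2019]. From it we take our measure of progress, which they express through the smallest switchable state, and the plan of bounding the expected progress of an update by $1$. Their argument has four stages:

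1. RPI is replaced by an auxiliary algorithm, RPI1, that may also draw the empty set. This costs a factor of $2$.
2. Progress is shown to be monotone.
3. The tail of each increment is bounded through a case analysis of bit patterns.
4. An induction is carried out on the least expected running time at each level of progress.

Our contribution is Lemma 3, which observes that a newly settled state must have been switchable. We can then sum over the switchable states in order of rank, whatever the bit pattern, and do so for RPI itself. The auxiliary algorithm, the monotonicity lemma and the case analysis all become unnecessary. The induction gives way to a one-line summation, of the kind used to prove Wald's identity.

Two other papers are related. Balogh and Pemantle [2007] also track the speed of a leftmost bit, in their analysis of the Random-Edge rule on Klee–Minty cubes. Ashutosh et al. [2020] construct a different 2-action MDP on which every PI variant evaluates $n+1$ policies, because only one state at a time is switchable along the run. Their example already gives a linear worst-case bound for RPI, but it does not address $M_n$, where all $n$ decision states are switchable at the start.

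## 4 Lower Bound for RPI

We begin by identifying the switchable states. The rest of the proof depends on $M_n$ only through this lemma.

**Lemma 1.** *Under a policy $\pi$ for $M_n$, a decision state $s$ is switchable exactly when $\pi(1)+\dots+\pi(s)$ is even.*

*Proof.* Write $V=V^\pi$, and let
$$d_s = Q^\pi(s,1)-Q^\pi(s,0)=V(s')-V(s-1).$$
Since $V(1')=-\frac12$ and $V(0')=-\frac12+\frac12V(n)$, we have $d_1=-\frac12V(n)>0$. For $1\le s<n$, the transitions give
$$V((s+1)')=V(s-1)+\tfrac12 d_s \quad\text{and}\quad V(s)=V(s-1)+\pi(s)\,d_s .$$
Subtracting, we get $d_{s+1}=\frac12(-1)^{\pi(s)}d_s$. The gain from switching a decision state $s$ is therefore
$$Q^\pi(s,1-\pi(s))-Q^\pi(s,\pi(s))=(-1)^{\pi(s)}d_s=(-1)^{\pi(1)+\dots+\pi(s)}\,\frac{d_1}{2^{s-1}},$$
which is positive exactly when $\pi(1)+\dots+\pi(s)$ is even. $\square$

Thus RPI stops precisely at the policy whose prefix sums are all odd, namely $\pi^\star=10^{n-1}$.

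**Definition 2.** *A decision state $s$ is* settled *under $\pi$ if $\pi$ agrees with $\pi^\star$ on $1,\dots,s$. An update from $\pi$ to $\pi'$* settles *$s$ if $s$ is settled under $\pi'$ but not under $\pi$.*

The next lemma is the heart of the proof.

**Lemma 3.** *From any policy $\pi\ne\pi^\star$ for $M_n$, an RPI update settles at most one state in expectation.*

*Proof.* Let $\pi'$ be the policy after the update. First we show that any state $s$ settled by the update is switchable under $\pi$. The policies $\pi$ and $\pi'$ differ somewhere in $1,\dots,s$; let $r$ be the last such position. Since $r$ was switched, $\pi(1)+\dots+\pi(r)$ is even. For $r<q\le s$ we have $\pi(q)=\pi'(q)=\pi^\star(q)=0$, because $q\ge2$. Hence $\pi(1)+\dots+\pi(s)$ is even too, and $s$ is switchable.

Now let $s_1<\dots<s_m$ be the switchable states under $\pi$. For the update to settle $s_j$, the policy $\pi'$ must agree with $\pi^\star$ at $s_1,\dots,s_j$. This dictates, for each of these $j$ states, whether it is switched. So at most $2^{m-j}$ of the $2^m-1$ equally likely subsets settle $s_j$. The expected number of states settled is therefore at most
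$$\sum_{j=1}^{m}\frac{2^{m-j}}{2^m-1}=1. \qquad\square$$

It remains to sum over the updates.

**Theorem 4.** *If RPI is started on $M_n$ from a policy with $u$ unsettled decision states, it evaluates at least $u+1$ policies in expectation.*

*Proof.* Let $T$ be the number of updates. We may assume that $T$ is almost surely finite, since otherwise $\mathbb E[T]=\infty$. Let $X_t$ be the number of states settled by update $t$, with $X_t=0$ for $t>T$.

Whether $T\ge t$ is known before update $t$ is drawn, so conditioning on the history and applying Lemma 3 gives $\mathbb E[X_t]\le\mathbb P\{T\ge t\}$. The run ends at $\pi^\star$, so each of the $u$ initially unsettled states is settled by some update. Hence
$$u\le\sum_{t\ge1}\mathbb E[X_t]\le\sum_{t\ge1}\mathbb P\{T\ge t\}=\mathbb E[T].$$
The number of policies evaluated is $T+1$. $\square$

Under $0^n$ no state is settled, since $\pi^\star(1)=1$. Taking $u=n$ gives Theorem 9 of Taraviya and Kalyanakrishnan [2019], with its bound doubled.

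**Corollary 5.** *For every $n\ge1$, RPI started on $M_n$ from $0^n$ evaluates at least $n+1$ policies in expectation.*

## 5 Concluding Remarks

**The auxiliary algorithm.** If the empty set may also be drawn, the denominator in Lemma 3 becomes $2^m$ and the sum only decreases. So Theorem 4 holds for RPI1 as well. By Lemma 1, the smallest switchable state $s$ of a non-optimal policy is its first unsettled state, so $u+1=n+2-s$. We thereby also recover Theorem 16 of Taraviya and Kalyanakrishnan [2019].

**Variants of $M_n$.** The behaviour of the chance states $0'$ and $1'$ matters only in ensuring termination and $V^\pi(1')>V^\pi(0')$. The proof therefore also covers the version in which these two states are sinks with values $-1$ and $0$, respectively [Consul et al., 2019].

**Tightness.** Corollary 5 is exact for $n=1$, where the only run is $0\to1$. It is also exact for $n=2$, where the three equally likely runs are $00\to10$, $\;00\to11\to10$ and $00\to01\to11\to10$.

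For general $n$, the bound is within a factor of $2$ of the truth. Settled states are not switchable, so they stay settled. The first unsettled state is switchable, and an update settles it with probability $2^{m-1}/(2^m-1)>1/2$. From any initial policy, RPI therefore evaluates at most $2n+1$ policies on $M_n$ in expectation.

## References

K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah, and S. Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. arXiv:2009.07842, 2020.

J. Balogh and R. Pemantle. The Klee–Minty random edge chain moves with linear speed. *Random Structures & Algorithms*, 2007. arXiv:math/0506626.

S. Consul, B. Dedhia, K. Ashutosh, and P. Khirwadkar. Analysis of lower bounds for simple policy iteration. arXiv:1911.12842, 2019.

R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

Y. Mansour and S. Singh. On the complexity of policy iteration. In *Proc. UAI 1999*. arXiv:1301.6718.

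M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, 6(2):188–192, 1994.

M. Taraviya and S. Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proc. UAI 2019*, PMLR 115:519–529.
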